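# Sample Complexity of Level Set Estimation for the Probability Threshold Robustness Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

A product design is acceptable when it meets its specification with high enough probability over a random environment. Iwazaki, Inatsu and Takeuchi modeled the performance by a Gaussian process (GP) and gave an algorithm, BPT-LSE, that classifies every design up to an error $\epsilon$ in this probability. On a $d$-dimensional design space, their bound is about $\epsilon^{-2d-5}$ evaluations and rests on an unverified regularity condition. We show how far this rate can be improved for the Gaussian kernel, without that condition. With one environmental parameter, $\epsilon^{-2d}$ evaluations are necessary for every algorithm and, up to logarithms, sufficient. With $k\ge2$ environmental parameters, the optimal exponent falls to $\frac2k(k!\,d)^{1/k}+O(1)$. We determine it to within $3.5$ in all dimensions and, for each $k$, exactly for a positive proportion of all $d$. A retuned BPT-LSE attains all the upper bounds.

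## 1 Introduction

The performance $f(x,w)$ of a product depends on a design parameter $x\in\mathbb R^d$ and an environmental parameter $w\in\mathbb R^k$. An engineer can set both during development, but in use $w$ is random with density $p$. The probability of exceeding a required level $h$,

$$p_{\rm upper}(x)=\int_\Omega \mathbf 1[f(x,w)>h]\,p(w)\,dw,$$

is the probability threshold robustness (PTR) measure. Level set estimation (LSE) asks, for every $x$, whether $p_{\rm upper}(x)$ reaches a target $\alpha$, up to a tolerance $\epsilon$.

Iwazaki, Inatsu and Takeuchi [1] introduced this problem under a GP prior. For a continuous design space, their Theorem D.3 bounds the number of evaluations by a power of $1/\epsilon$. The exponent tends to $2d+5$ as their moment parameter $m$ grows. The theorem assumes a tail bound (C1) on the gradient of $p_{\rm upper}$, and the authors leave open when (C1) holds.

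The dependence on $d$ comes from a union bound over a grid, so one might expect to remove it. For the Gaussian kernel, LSE of $f$ itself costs only $\tilde O(\epsilon^{-2})$ evaluations in every dimension [2, 3].

We show that the dependence cannot be removed. Take $k=1$. If $f(x,\cdot)-h$ has a zero of order $d$, then changing $f$ by $\epsilon^d$ can change $p_{\rm upper}(x)$ by about $\epsilon$. A fixed design almost surely has no multiple zero. However, $d-1$ design coordinates suffice to create a zero of order $d$, and the remaining coordinate can bring $p_{\rm upper}$ to $\alpha$. An LSE algorithm must classify that design too.

**Contributions.** Let $r=r(d,k)$ be the largest integer such that

$$\binom{r+k-1}{k}\le d+k-1. \tag{1}$$

Thus $r=d$ for $k=1$, and $r=(k!\,d)^{1/k}+O(1)$ for fixed $k$. First, we prove that every algorithm needs at least of order $\epsilon^{-2\max\{1,r/k\}}$ evaluations. Second, for $k=1$, we match this bound up to logarithms. Third, for $k\ge2$, we match its exponent to within $3+1/k$ for all $d$, to within $2/k$ for large $d$, and exactly for a set of $d$ of positive lower density.

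**Related works.** Upper bounds for related LSE problems are known under input uncertainty [4] and under distributional ambiguity [5]. Inatsu [6] bounds the regret of optimizing several robustness measures, and Buckingham et al. [7] study reliability maximization. Zheng et al. [8] prove minimax bounds for near-optimal regions of a directly observed function. Nested simulation estimates a single threshold probability with $\tilde O(\epsilon^{-2})$ samples under a bounded-density assumption [9]. We know of no earlier lower bound for LSE of the PTR measure.

The relation between sublevel volumes and singularities of generic families is classical [10], and the same invariants appear in singular learning theory [11]. Our upper bound for $k\ge2$ uses the semicontinuity theorems of Varchenko and Demailly–Kollár [12], and the Yomdin–Gromov parametrization [16]. It borrows the degeneration to monomials from de Fernex, Ein and Mustață [13]. It also uses an analytic form of the inclusion of the Jacobian ideal in a multiplier ideal [14]. Semicontinuity of weighted thresholds is studied in [15]; we derive the case we need from [12]. We combine these tools with a lattice-point count to bound the codimension of the set of severe singularities.

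## 2 Preliminaries

Let $\mathcal X=[0,L]^d$ with $L\ge1$, and let $\Omega=[0,1]^k$. The density $p$ is known and lies between two positive constants. We write $P_w$ for probability under $p$. A query $(x_t,w_t)$ returns $f(x_t,w_t)+\varepsilon_t$, where the $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. Fix $h\in\mathbb R$ and $\alpha\in(0,1)$, and put

$$g=f-h,\qquad V(x,\eta)=P_w\{|g(x,w)|\le\eta\}.$$

**LSE setting.** As in [1], a partition $(\hat{\mathcal H},\hat{\mathcal L})$ of $\mathcal X$ is *$\epsilon$-accurate* if $p_{\rm upper}\ge\alpha-\epsilon$ on $\hat{\mathcal H}$ and $p_{\rm upper}\le\alpha+\epsilon$ on $\hat{\mathcal L}$. Let $T^*(\epsilon,\delta)$ be the least $T$ for which some adaptive algorithm returns an $\epsilon$-accurate partition within $T$ queries with probability at least $1-\delta$. The probability is over $f$, the noise and the algorithm.

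All rates refer to $\epsilon\to0$ with the other parameters fixed. The notation $\tilde O$ hides powers of $\log(1/\epsilon)$.

### 2.1 Gaussian Process

Write $\theta=(x,w)$. We assume that $f$ is a centered GP with kernel $\exp(-\|\theta-\theta'\|^2/2l^2)$. Equivalently,

$$f(\theta)=q(\theta)\sum_{n\in\mathbb N^{d+k}}\xi_n\frac{\theta^n}{l^{|n|}\sqrt{n!}},\qquad q(\theta)=\exp\Big(-\sum_i\theta_i^2/2l^2\Big), \tag{2}$$

where $\mathbb N=\{0,1,\dots\}$ and the $\xi_n$ are independent standard normals. We use three consequences.

- **(F1)** Almost surely, $f$ extends to an entire function on $\mathbb C^{d+k}$.
- **(F2)** Finitely many distinct evaluations of $f$ and its partial derivatives have nonsingular covariance. This follows from Hermite interpolation.
- **(F3)** On a compact cube, every $C^r$-ball around a smooth function has positive probability. Indeed, polynomial multiples of $q$ are dense, and a far tail of (2) is small with positive probability, independently of the earlier terms.

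The maximum information gain satisfies $\kappa_T=O((\log T)^{d+k+1})$ [3, Theorem 5].

## 3 Algorithm

We use BPT-LSE from [1] with $m=2$. Only the grid and the parameter $\eta>0$ are chosen differently.

### 3.1 Credible Interval of the PTR Measure

Let $\mu_{t-1}$ and $\sigma_{t-1}^2$ be the posterior mean and variance of $f$. Set $h_t(x,w)=h+2\eta$ if $|\mu_{t-1}(x,w)-h|<\eta$, and $h_t(x,w)=h$ otherwise. Then $|\mu_{t-1}-h_t|\ge\eta$ everywhere. With $\Phi$ the standard normal distribution function, define

$$p_t(x)=P_w\{f(x,w)>h_t(x,w)\},\qquad \pi_t=\Phi\Big(\frac{\mu_{t-1}-h_t}{\sigma_{t-1}}\Big),\qquad \gamma_t^2(x)=\int_\Omega\pi_t(1-\pi_t)\,p\,dw.$$

Let $\tilde{\mathcal X}$ be a grid of $O(\eta^{-2d})$ points such that every $x\in\mathcal X$ has a nearest grid point $[x]$ within distance $\eta^2$. Put $\beta_t=|\tilde{\mathcal X}|\pi^2t^2/(3\delta)$. Let $[l_t(x),u_t(x)]$ be the interval with center $\int_\Omega\pi_t\,p\,dw$ and radius $\beta_t^{1/2}\gamma_t(x)$.

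The center is the posterior mean of $p_t(x)$, and $\gamma_t^2(x)$ bounds its posterior variance. Chebyshev's inequality therefore gives [1, Lemma C.2]

$$\Pr\{p_t(x)\in[l_t(x),u_t(x)]\text{ for all }t\ge1,\ x\in\tilde{\mathcal X}\}\ge1-\delta/2. \tag{3}$$

### 3.2 Level Set Estimation

At step $t$, a grid point is labeled high if $l_t>\alpha-\epsilon/2$. Otherwise it is labeled low if $u_t<\alpha+\epsilon/2$. If every grid point has a label, the algorithm stops and gives each $x\in\mathcal X$ the label of $[x]$.

If some grid point has no label, the algorithm chooses $x_t\in\tilde{\mathcal X}$ maximizing $\min\{u_t-\alpha,\alpha-l_t\}$. It then chooses $w_t$ maximizing $\pi_t(1-\pi_t)$ at $x_t$. If this maximum is not attained, any $w_t$ with value at least the average $\gamma_t^2(x_t)$ will do.

## 4 Theoretical Results

Proofs are in the Appendix. Throughout, $r$ is defined by (1). The first theorem applies to all algorithms.

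**Theorem 4.1.** *For all $d,k\ge1$ there is $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$ there is $c>0$ such that, for all small $\epsilon$,*

$$T^*(\epsilon,\delta)\ge c\,\epsilon^{-2\max\{1,\,r/k\}}.$$

*Moreover, one can take $\delta_0\to1/2$ as $L\to\infty$.*

For one environmental parameter, the bound is tight up to logarithms.

**Theorem 4.2.** *Let $k=1$, $\delta\in(0,1)$ and $\eta=\epsilon^d/\log(1/\epsilon)$. BPT-LSE stops after $O(\epsilon^{-2d}\log^{d+5}(1/\epsilon))$ queries. For all small $\epsilon$, its output is $\epsilon$-accurate with probability at least $1-\delta$.*

For several environmental parameters, put

$$J_r=\binom{r+k-1}{k}+\frac15\Big(\frac r{k^2}\Big)^{k-1}.$$

**Theorem 4.3.** *For every $k\ge2$ there is $r_0(k)$ with the following property. Let $s$ be given by one of these cases:*

- *(a) $s=\frac rk+\frac32+\frac1{2k}$, for any $d$;*
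- *(b) $s=\frac{r+1}k$, if $r\ge r_0(k)$;*
- *(c) $s=\frac rk$, if $r\ge r_0(k)$ and $d+k\le J_r$.*

*Let $s'>s$, $\delta\in(0,1)$ and $\eta=\epsilon^{s'}$. BPT-LSE stops after $\tilde O(\epsilon^{-2s'})$ queries. For all small $\epsilon$, its output is $\epsilon$-accurate with probability at least $1-\delta$.*

In case (c), Theorems 4.1 and 4.3 give, for $\delta<\delta_0$,

$$T^*(\epsilon,\delta)=\epsilon^{-2r/k+o(1)}.$$

Each large $r$ corresponds to $\binom{r+k-1}{k-1}$ consecutive values of $d$. Hence case (c) covers a set of $d$ of positive lower density.

The following table compares exponents of $1/\epsilon$. The intervals use Theorem 4.1 and case (a).

| $d$ | [1], assuming (C1) | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|
| 5 | 15 | 10 | $[3,\ 6.5]$ | $[2,\ 14/3]$ |
| 20 | 45 | 40 | $[6,\ 9.5]$ | $[8/3,\ 6]$ |
| 100 | 205 | 200 | $[13,\ 16.5]$ | $[14/3,\ 8]$ |

Our results concern the Gaussian kernel. They do not assume (C1), and they make no claim about other priors that satisfy it.

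The lower bound also holds when $\mathcal X$ is a grid of size polynomial in $1/\epsilon$ (see §A.1). Consequently, the finite-domain bound [1, Theorem 4.3] cannot be replaced by one polynomial in $1/\epsilon$, $1/\delta$, $\kappa_T$ and $\log|\mathcal X|$ that is valid in all dimensions.

## 5 Conclusion

For the Gaussian kernel and $k=1$, the exponent $2d+5$ of [1] can be lowered to $2d$ and no further. Additional environmental parameters lower it to order $d^{1/k}$, because more design coordinates are then needed to make $f$ flat in $w$.

For $k\ge2$, we have not determined the exact exponent outside case (c). Our constants, including $\delta_0$ and $r_0(k)$, are not explicit, and the optimal dependence on $\delta$ remains open.

## Appendix A Proofs

### A.1 Lower Bound

We first construct a design whose correct label is reversed by a very small shift of $f$. Let $s_0=\max\{1,r/k\}$.

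**Lemma A.1.** *There are constants $C,\epsilon_0>0$ and an event $\mathcal E$ of positive probability, determined by $f$ on $[0,1]^{d+k}$, with the following property. On $\mathcal E$, for every $\epsilon<\epsilon_0$ and $\eta=C\epsilon^{s_0}$, some $x\in[0,1]^d$ satisfies*

$$P_w\{g(x,w)\ge\eta\}<\alpha-\epsilon,\qquad P_w\{g(x,w)>-\eta\}>\alpha+\epsilon. \tag{4}$$

*Proof.* Let $w_0$ be the center of $\Omega$, and write $v=w-w_0$. Choose a ball $B\subset\Omega$ around $w_0$ with $P_w(B)\le\frac12\min\{\alpha,1-\alpha\}$. Let $\chi$ be a smooth function supported in $B$ and equal to $1$ near $w_0$. Define

$$g_0(x,w)=\chi(w)M(x,w)+(1-\chi(w))(2x_1-1),$$

with $M$ specified below. Let $\mathcal E=\{\|g-g_0\|_{C^r([0,1]^{d+k})}<\tau\}$ for a small constant $\tau\le1/2$. By (F3), $\Pr(\mathcal E)>0$.

We claim that on $\mathcal E$ there is a continuous path $x(u)$, $u\in[0,1]$, with first coordinate $u$, such that

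$$P_w\{|g(x(u),w)|<\eta\}\ge c\,\eta^{1/s_0} \tag{5}$$

for all $u$ and all small $\eta$. The constants are deterministic.

*Case $r\le k$.* Take $M=v_1$ and $x(u)=(u,\frac12,\dots,\frac12)$. Fix a cube around $w_0$ on which $\chi=1$. For small $\tau$, each segment crossing this cube in the direction $w_1$ has a zero of $g$ near its midpoint, and $|\partial_{w_1}g|\le2$ along it. Fubini's theorem gives (5).

*Case $r>k$.* Let $A$ be the set of exponents $n\in\mathbb N^k$ with $|n|<r$, excluding those of $v_1^{r-1},\dots,v_k^{r-1}$. By (1), $|A|=\binom{r+k-1}k-k\le d-1$. Assign to each $n\in A$ its own coordinate $x_{(n)}$ among $x_2,\dots,x_d$, and fix any unused coordinates at $\frac12$. Take

$$M=\sum_{i=1}^kv_i^r+\sum_{n\in A}\big(x_{(n)}-\tfrac12\big)v^n.$$

Put $\zeta=((x_{(n)})_{n\in A},w)$ and $\zeta_0=(\frac12,\dots,\frac12,w_0)$. Let $D_g(u,\zeta)$ be the vector of all $w$-derivatives of $g$ of order less than $r$, evaluated with $x_1=u$. It has as many entries as $\zeta$.

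Near $\zeta_0$, the map $D_{g_0}$ does not depend on $u$, and it vanishes at $\zeta_0$. Its Jacobian $\Lambda$ there is invertible, because the derivatives $\partial M/\partial x_{(n)}=v^n$ and $\partial M/\partial w_i=rv_i^{r-1}$ form a basis of the polynomials of degree less than $r$.

For small $\tau$, the map $\zeta\mapsto\zeta-\Lambda^{-1}D_g(u,\zeta)$ is therefore a contraction of a fixed small ball around $\zeta_0$, uniformly in $u$. Its fixed point is continuous in $u$. This gives $x(u)$ and $w(u)$ at which all $w$-derivatives of $g$ of order less than $r$ vanish. By Taylor's theorem, $|g(x(u),w)|=O(\|w-w(u)\|^r)$. So $|g|<\eta$ on a ball with radius of order $\eta^{1/r}$, which proves (5).

Now set $\eta=(3\epsilon/c)^{s_0}$. Let $O_1$ and $O_2$ be the sets of $u$ for which $x(u)$ satisfies the first and the second inequality in (4), respectively. Both are relatively open by Fatou's lemma. They cover $[0,1]$, since by (5) the two probabilities differ by at least $3\epsilon$.

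Outside $B$, we have $g<-\frac12$ when $u=0$ and $g>\frac12$ when $u=1$. Hence $0\in O_1$ and $1\in O_2$ for small $\epsilon$. Since $[0,1]$ is connected, $O_1$ and $O_2$ intersect. ∎

**Proof of Theorem 4.1.** We use Le Cam's two-point method. Let $\lambda=\eta/\min_{\mathcal X\times\Omega}q$ and $f_\pm=f\pm\lambda q$. On $\mathcal E$, the design in (4) has PTR measure above $\alpha+\epsilon$ under $f_+$ and below $\alpha-\epsilon$ under $f_-$. No partition is $\epsilon$-accurate for both.

Let $e(f)$ be the failure probability, given $f$, of an algorithm using at most $T$ queries, and suppose that $\mathbb E\,e(f)\le\delta$. Since $q\le1$, the transcripts under $f_+$ and $f_-$ have Kullback–Leibler divergence at most $2T\lambda^2/\sigma^2$. By Pinsker's inequality,

$$e(f_+)+e(f_-)\ge1-\lambda\sqrt T/\sigma\quad\text{on }\mathcal E.$$

The functions $f_\pm$ are obtained by shifting $\xi_0$ in (2) by $\pm\lambda$. Their laws are thus within $\lambda/2$ of the prior in total variation. Taking expectations gives

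$$2\delta+\lambda\ge\Pr(\mathcal E)\,(1-\lambda\sqrt T/\sigma).$$

For $\delta<\delta_0:=\Pr(\mathcal E)/2$ and small $\epsilon$, this forces $T\ge c\lambda^{-2}$, as required.

Finally, we may replace $\mathcal E$ by the union of its translates by $0,1,\dots,\lfloor L\rfloor-1$ in the coordinate $x_1$. A stationary Gaussian field whose covariance tends to zero is mixing. So the probability of this union tends to $1$ as $L\to\infty$. ∎

On $\mathcal E$, the Lipschitz constant of $g$ on the unit cube is bounded deterministically. For small $\epsilon$, (4) therefore holds with $2\eta$ in place of $\eta$ at a nearby point of any grid of mesh $\eta^2$. This proves the finite-domain statement in §4.

### A.2 Convergence of BPT-LSE

The next lemma reduces both upper bounds to estimates of $V$.

**Lemma A.2.** *Let $0<\eta=\eta(\epsilon)\le\epsilon$. BPT-LSE stops after $O(\eta^{-2}\log^{d+k+2}(1/\eta))$ queries. Suppose that almost surely, for all small $\epsilon$,*

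$$V(x,3\eta)\le\tfrac12\max\{\epsilon,\ |p_{\rm upper}(x)-\alpha|\}\quad\text{for all }x\in\mathcal X. \tag{6}$$

*Then, for all small $\epsilon$, the output is $\epsilon$-accurate with probability at least $1-\delta$.*

*Proof.* If a grid point has no label at step $t$, the choice of $x_t$ gives $\beta_t^{1/2}\gamma_t(x_t)\ge\epsilon/2$. Using the choice of $w_t$ and $|\mu_{t-1}-h_t|\ge\eta$, we get

$$\frac{\epsilon^2}{4\beta_t}\le\gamma_t^2(x_t)\le\exp\Big(-\frac{\eta^2}{2\sigma_{t-1}^2(x_t,w_t)}\Big).$$

Also, $\sum_{t\le T}\sigma_{t-1}^2(x_t,w_t)\le2\kappa_T/\log(1+\sigma^{-2})$ [3, Lemmas 5.3–5.4]. If $T$ queries are made, it follows that

$$T\le\frac{4\kappa_T\log(4\beta_T/\epsilon^2)}{\eta^2\log(1+\sigma^{-2})}.$$

Substituting the bounds on $\kappa_T$ and $|\tilde{\mathcal X}|$ proves the first claim.

With probability tending to $1$, both (6) and $\sup_{x,w}|f(x,w)-f([x],w)|\le\eta$ hold. Then $p_t([x])$ and $p_{\rm upper}(x)$ both lie between $P_w\{g(x,w)>3\eta\}$ and $P_w\{g(x,w)>-\eta\}$. They therefore differ by at most $V(x,3\eta)$.

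If the event in (3) also holds, every wrongly labeled $x$ satisfies $|p_{\rm upper}(x)-\alpha|\le\epsilon/2+V(x,3\eta)$. By (6), this implies $|p_{\rm upper}(x)-\alpha|\le\epsilon$. ∎

We also need a standard form of Bulinskaya's lemma [18]. Say that a compact set has *dimension at most $m$* if it can be covered by $O(\rho^{-m})$ balls of radius $\rho$ as $\rho\to0$.

**Lemma A.3.** *Let $A$ and $B\subset\mathbb R^n$ be compact sets of dimensions at most $m$ and $m'$, with $m+m'<n$. Let $G:A\to\mathbb R^n$ be an almost surely Lipschitz Gaussian field with continuous nonsingular covariance matrix. Then almost surely $G(A)\cap B=\emptyset$.*

*Proof.* Choose $\rho$-nets of $A$ and $B$. If $G$ is $M$-Lipschitz and meets $B$, then $\|G(a)-b\|\le(M+1)\rho$ for some pair of net points. The densities of $G(a)$ are uniformly bounded, so this has probability $O(\rho^{n-m-m'})$. Let $\rho\to0$ and then $M\to\infty$. ∎

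### A.3 One Environmental Parameter

**Lemma A.4.** *Let $k=1$. Almost surely, for every $x\in\mathcal X$, all zeros of $g(x,\cdot)$ in $\Omega$ have order at most $d+1$. If $p_{\rm upper}(x)=\alpha$, they have order at most $d$.*

*Proof.* For the first claim, apply (F2) and Lemma A.3 to $(g,\partial_wg,\dots,\partial_w^{d+1}g)$ on $\mathcal X\times\Omega$, with $B=\{0\}$.

Suppose that $p_{\rm upper}(x)=\alpha$, and let $w_1<\dots<w_n$ be the zeros of $g(x,\cdot)$. Let $F$ be the distribution function of $p$, which is bi-Lipschitz on $\Omega$. Adding the probabilities of the intervals on which $g>0$ gives

$$\alpha=e_0+\sum_{i=1}^ne_iF(w_i),\qquad e_i\in\{-1,0,1\}.$$

Some $e_i$ with $i\ge1$ is nonzero, because $\alpha$ is not an integer.

Fix $n$, the $e_i$, an index $i_0$ and a positive rational lower bound on the gaps $w_{i+1}-w_i$. The tuples $(x,w_1,\dots,w_n)$ satisfying these constraints form a compact set of dimension at most $d+n-1$. A zero of order greater than $d$ at $w_{i_0}$ would make the $d+n$ quantities

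$$g(x,w_1),\dots,g(x,w_n),\quad\partial_wg(x,w_{i_0}),\dots,\partial_w^dg(x,w_{i_0})$$

vanish together. By (F2) and Lemma A.3, this has probability zero. There are countably many choices, so the claim follows. ∎

**Proof of Theorem 4.2.** Fix a sample path as in Lemma A.4. Its zero sets in $w$ are finite, so $p_{\rm upper}$ is continuous. By compactness, there are $c,\epsilon_1>0$ such that

$$\max_{0\le j\le d}|\partial_w^jg(x,w)|\ge c\quad\text{whenever }|p_{\rm upper}(x)-\alpha|\le\epsilon_1.$$

For such $x$, uniform continuity splits $\Omega$ into boundedly many intervals, on each of which one fixed derivative has absolute value at least $c/2$. The sublevel estimate [17, Proposition 2.1] says that if $j\ge1$ and $|\phi^{(j)}|\ge c'$ on an interval, then $\{|\phi|\le\eta\}$ has length at most $C_j(\eta/c')^{1/j}$ there. Intervals with $j=0$ contribute nothing for small $\eta$. Hence $V(x,3\eta)=O(\eta^{1/d})=o(\epsilon)$, uniformly over these $x$.

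For all other $x$, the same argument with $j\le d+1$ gives $V(x,3\eta)=O(\eta^{1/(d+1)})$, which is eventually below $\epsilon_1/2$. Thus (6) holds, and Lemma A.2 applies. ∎

### A.4 Several Environmental Parameters

Let $k\ge2$, let $s$ be as in Theorem 4.3, and put $j=d+k$. We show that almost surely no singularity of any $g(x,\cdot)$ has log canonical threshold below $1/s$. We then convert this into a uniform bound on $V$.

For a plurisubharmonic (psh) function $\varphi$ and a compact set $K\subset\mathbb C^k$, let $c_K(\varphi)$ be the supremum of those $c$ for which $e^{-2c\varphi}$ is integrable near $K$. For a holomorphic function $G$, write $c_K(G)=c_K(\log|G|)$, with $c_K(0)=0$. The log canonical threshold at a point $z$ is $c_z(G)=c_{\{z\}}(G)$, and $c_K=\inf_{z\in K}c_z$. Let $\mathcal P_R$ be the space of complex polynomials of degree at most $R$ in $k$ variables.

We use four published results.

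- **(T1)** The map $\varphi\mapsto c_K(\varphi)$ is lower semicontinuous under $L^1_{\rm loc}$ convergence of psh functions. If holomorphic functions $G_i$ converge locally uniformly to $G$ and $c<c_K(G)$, then $|G_i|^{-2c}\to|G|^{-2c}$ in $L^1$ on a neighborhood of $K$ [12, Theorem 0.2].
- **(T2)** The set $\{P\in\mathcal P_R:c_0(P)\le c\}$ is complex analytic [12, Theorem 3.1].
- **(T3)** If $P$ is the Taylor polynomial of degree $R$ of $G$ at $0$, then $c_0(G)\ge c_0(P)-k/(R+1)$ [12, (0.2.6)].
- **(T4)** For a bounded subanalytic family of subsets of $(0,1)^k$ and an integer $M$, there is $N$ with the following property. Each $k$-dimensional member is the union of the images of at most $N$ maps $(0,1)^k\to(0,1)^k$ of class $C^M$, whose derivatives of order at most $M$ are bounded by $1$ [16, §5].

We begin with the lattice-point count. Let $\Delta=\{a\in[0,1]^k:\sum_ia_i=1\}$ and $I_R=\{n\in\mathbb N^k:|n|\le R\}$. For $S\subset I_R$, put $a(S)=\min_{n\in S}a\cdot n$.

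**Lemma A.5.** *Let $r_0(k)$ be large enough and $R\ge j$. If $S\subset I_R$ omits at most $j$ points of $I_R$, then one of the following holds:*

- *(A) $a(S)\le s-1$ for all $a\in\Delta$;*
- *(B) $a(S)\le s-1+k\min_ia_i$ for all $a\in\Delta$, and $\min_{n\in S}|n|>(k-1)s+1$.*

*Proof.* Let $N(a,\tau)=\#\{n\in\mathbb N^k:a\cdot n\le\tau\}$. The counted set is downward closed, so it either lies in $I_R$ or contains a chain of $R+1$ points of $I_R$. Therefore $N(a,\tau)>j$ implies $a(S)\le\tau$.

Assume that $a_1=\min_ia_i$, and put $\mu=1-ka_1\in[0,1]$. Applying $y\le e^{y-1}$ to the other coordinates gives $\prod_i(ka_i)\le(1-\mu)e^\mu\le e^{-\mu^2/2}$. Unit cubes based at the counted points cover the simplex $\{y\ge0:a\cdot y\le\tau\}$. Thus, for $\tau>0$,

$$N(a,\tau)\ge\frac{\tau^k}{k!\prod_ia_i}\ge\frac{(k\tau)^k}{k!}\,e^{\mu^2/2}. \tag{7}$$

In case (a), the arithmetic–geometric mean inequality and the maximality of $r$ give

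$$N(a,s-1)\ge\frac{(r+\frac{k+1}2)^k}{k!}>\binom{r+k}k\ge j.$$

So (A) holds.

In case (c), we use only that $s=r/k$, $j\le J_r$ and $r$ is large. Case (b) then follows on replacing $r$ by $r+1$. Asymptotic notation in this proof refers to $r\to\infty$, uniformly in $a$.

If $\mu\ge r^{-1/3}$, then (7) gives

$$N(a,s-1)\ge\frac{(r-k)^k}{k!}\big(1+\tfrac12r^{-2/3}\big)>J_r. \tag{8}$$

Suppose now that $\mu<r^{-1/3}$. We show that $N(a,s-\mu)>J_r$. For $n'=(n_2,\dots,n_k)$, put $H(n')=(s-\mu-\sum_{i\ge2}a_in_i)/a_1$. Counting the admissible values of $n_1$ gives

$$N(a,s-\mu)=\sum_{n'}H(n')_++\sum_{n':\,H(n')\ge0}\big(1-\{H(n')\}\big), \tag{9}$$

where $\{\cdot\}$ denotes the fractional part.

For the first sum, $H_+$ has bounded slope and is affine on all but $O(r^{k-2})$ of the unit cubes centered at the points $n'$. Up to $O(r^{k-2})$, the sum therefore equals

$$\int_{[-1/2,\infty)^{k-1}}H_+=\frac{(s-\mu+\frac{1-a_1}2)^k}{k!\prod_ia_i}\ge\frac{(r+\frac{k-1}2-k\mu)^k}{k!}\ge\binom{r+k-1}k-o(r^{k-1}).$$

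For the second sum, put $\vartheta_i=a_i/a_1-1\ge0$ and $\Theta=\sum_{i\ge2}\vartheta_i=k\mu/(1-\mu)=o(1)$. Then

$$H(n')=r-|n'|+\sum_{i\ge2}\vartheta_i(s-1-n_i).$$

Let $M=\lfloor2s-2\rfloor$, and consider the box $|n_i-M/2|\le r/(2k^2)$ for $i\ge2$. It contains at least $(r/k^2-1)^{k-1}$ points of $\mathbb N^{k-1}$. On this box, $H\ge r/(2k)-\Theta r>0$.

The reflection $\bar n_i=M-n_i$ preserves the box. Modulo integers,

$$H(n')+H(\bar n')\equiv\Theta\,(2s-2-M)\in[0,\Theta].$$

Hence $\{H(n')\}+\{H(\bar n')\}\le1+\Theta\le3/2$. The terms $1-\{H\}$ thus average at least $1/4$ over the box. Substituting both estimates into (9) gives $N(a,s-\mu)>J_r$ for large $r$.

Together with (8), this shows that $a(S)\le s-\mu=s-1+k\min_ia_i$ for every $a$. If $\min_S|n|>(k-1)s+1$, then (B) holds. Otherwise, whenever $\mu<r^{-1/3}$,

$$a(S)\le(1/k+\mu)\big((k-1)s+1\big)\le s-1$$

for large $r$. Combined with (8), this gives (A). ∎

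The next lemma applies this count to the tangent spaces of a family of polynomials.

**Lemma A.6.** *Let $R\ge j$, and let $Y\subset\mathcal P_R$ be a complex submanifold of codimension at most $j$. Then $c_0(P)\ge1/s$ for almost every $P\in Y$.*

*Proof.* Parametrize $Y$ locally by $y\mapsto P_y$. The entries of $W_y=\nabla_yP_y$ form a basis of the tangent space at $P_y$.

*Step 1: an integral over the family.* For $\tau\in(0,1)$ and $\iota\in(0,1]$, direct differentiation gives

$$\nabla_y^2\,(|P_y(z)|^2+\iota)^\tau\ge4\tau^2(|P_y(z)|^2+\iota)^{\tau-1}|W_y(z)|^2,$$

where $\nabla_y^2$ is the real Laplacian. Integrate against a smooth cutoff in $y$, move the Laplacian onto the cutoff, and let $\iota\to0$. This bounds the local integral of $|W_y(z)|^2|P_y(z)|^{-2(1-\tau)}$ in $y$, uniformly for $|z|\le1$.

The weight $|z|^{-2k(1-\tau)}$ is locally integrable on $\mathbb C^k$. By Fubini's theorem, almost every $y$ satisfies

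$$\int_{|z|<1}|W_y|^2\,|P_y|^{-2(1-\tau)}\,|z|^{-2\lambda(1-\tau)}<\infty \tag{10}$$

for all rational $\tau\in(0,1)$ and both $\lambda\in\{0,k\}$. Fix such a $y$, and write $P=P_y$ and $W=W_y$.

*Step 2: degeneration to monomials.* Put $\omega_i=(R+1)^k+(R+1)^{i-1}$. The weight $\omega\cdot n$ is injective on $I_R$, and larger degree implies larger weight. By Gaussian elimination, the tangent space has a basis

$$G_n=z^n+\text{terms of larger weight},\qquad n\in S,$$

where $S$ omits at most $j$ points of $I_R$. For $u>0$, define

$$W^{(u)}(z)=\big(u^{-\omega\cdot n}G_n(u^{\omega_1}z_1,\dots,u^{\omega_k}z_k)\big)_{n\in S}.$$

As $u\to0$, these vectors converge coefficientwise to $W^{(0)}=(z^n)_{n\in S}$.

Take $\lambda=0$ if (A) of Lemma A.5 holds, and $\lambda=k$ otherwise. Put $b=1/(s-1+2\tau)$ and $t=\lambda b(1-\tau)$. We claim that, for small $\tau$,

$$|z|^{2t}|W|^{-2b}\ \text{ is integrable near }0. \tag{11}$$

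Changes of basis and invertible linear changes of $z$ preserve this property. It therefore suffices to prove it for one $W^{(u)}$ with $u>0$.

First consider $W^{(0)}$. Substituting $|z_i|=e^{-x_i}$ makes its integral over the unit polydisc comparable to

$$\int_{[0,\infty)^k}\exp\Big(-2\Big[\sum_ix_i+t\min_ix_i-b\min_{n\in S}x\cdot n\Big]\Big)\,dx.$$

For every $a\in\Delta$, Lemma A.5 gives $b\,a(S)-t\min_ia_i\le b(s-1+\tau)<1$. So the integral converges, even if $b$ is slightly increased.

If $\lambda=0$, apply (T1) to $\log|W^{(u)}|$ to obtain (11). Here we use the standard fact that locally uniform convergence of holomorphic vectors to a nonzero limit implies $L^1_{\rm loc}$ convergence of the logarithms of their norms.

If $\lambda=k$, let $\nu=\min_S|n|$. Every entry of every $W^{(u)}$ vanishes to order at least $\nu$ at $0$. In the region where $|z_1|$ is largest, substitute $z=(\zeta_1,\zeta_1\zeta_2,\dots,\zeta_1\zeta_k)$. Including the Jacobian $|\zeta_1|^{2(k-1)}$, the integrand is comparable to $e^{-2\varphi_u}$, where

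$$\varphi_u=(b\nu-t-k+1)\log|\zeta_1|+b\log\big|\zeta_1^{-\nu}W^{(u)}(z(\zeta))\big|.$$

The first coefficient is nonnegative when $\nu\ge(k-1)s+1+(k-2)\tau$, which holds for small $\tau$ by (B). Thus $\varphi_u$ is psh, and $\varphi_u\to\varphi_0$ in $L^1_{\rm loc}$.

Let $K=\{\zeta_1=0,\ |\zeta_i|\le1\text{ for }i\ge2\}$. The monomial calculation gives $c_K(\varphi_0)>1$. By (T1), $c_K(\varphi_u)>1$ for all small $u$. Treating the other $k-1$ regions in the same way proves (11).

*Step 3: Hölder's inequality.* Put $\vartheta=b/(1+b)=1/(s+2\tau)$. Raise the integrand in (10) to the power $\vartheta$ and the function in (11) to the power $1-\vartheta$. Their product is $|P|^{-2(1-\tau)\vartheta}$, which is therefore integrable near $0$. So $c_0(P)\ge(1-\tau)/(s+2\tau)$. Let $\tau\to0$. ∎

The last lemma passes from complex integrability to real volume.

**Lemma A.7.** *Let $g$ be entire and real on $\mathbb R^{d+k}$. Suppose that $c_w(g(x,\cdot))\ge1/s$ for all $(x,w)\in\mathcal X\times\Omega$. Then $\sup_xV(x,\eta)=o(\eta^{1/s'})$ as $\eta\to0$, for every $s'>s$.*

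*Proof.* Choose $c<1/s$ and an integer $M\ge2$ with $c-k/M>1/s'$. Let $v(x,\eta)$ be the volume of $\{w\in(0,1)^k:|g(x,w)|\le\eta\}$. Since $p$ is bounded and $\mathcal X$ is compact, it suffices to prove

$$v(x_i,\eta_i)=O(\eta_i^{\,c-k/M})$$

whenever $x_i$ converges and $\eta_i\to0$. By (T1), there is a complex neighborhood $U$ of $\Omega$ with $\int_U|g(x_i,\cdot)|^{-2c}=O(1)$ for large $i$. We drop the index $i$ and assume $v>0$. All constants below are uniform along the sequence.

The sublevel sets form a bounded subanalytic family. By (T4) and the area formula, some parametrizing map $\phi$ has $|\det D\phi(u_0)|\ge v/N$ at some point $u_0$. Let $\psi$ be its Taylor polynomial of degree $M-1$ at $u_0$. The coefficients of $\psi$ are bounded.

Put $\rho=\eta^{1/M}$. Choose an axis-parallel real cube $Q\subset(0,1)^k$ with side $\rho$ and vertex $u_0$. Let $D\supset Q$ be the closed complex polydisc of radius $\rho$ around $u_0$.

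On $Q$ we have $\psi-\phi=O(\eta)$, so $G=g(x,\psi(\cdot))$ is $O(\eta)$ there. On $D$, the function $G$ differs by $O(\eta)$ from its own Taylor polynomial of degree $M-1$. After rescaling by $\rho$, the supremum norms on $Q$ and $D$ are equivalent on polynomials of that degree. Hence $G=O(\eta)$ on all of $D$.

By Bézout's theorem, almost every point has at most $M^k$ preimages under $\psi$. The area formula and the sub-mean value inequality give

$$\operatorname{vol}_{2k}\psi(D)\ge M^{-k}\int_D|\det D\psi|^2\ge M^{-k}\pi^k\rho^{2k}(v/N)^2.$$

For small $\eta$ we have $\psi(D)\subset U$, and $g(x,\cdot)=O(\eta)$ on $\psi(D)$. The integral bound on $U$ now yields $\eta^{-2c}\rho^{2k}v^2=O(1)$, which is the required estimate. ∎

**Proof of Theorem 4.3.** Fix $R\ge j$. By (T2), the set $Z=\{P\in\mathcal P_R:c_0(P)<1/s\}$ is a countable union of complex submanifolds. By Lemma A.6, each has codimension greater than $j=d+k$.

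A complex submanifold of dimension $m$ is locally a graph over $m$ of the coordinates. Its real points are therefore covered by countably many compact sets of dimension at most $m$.

Apply (F2) and Lemma A.3 to the field that sends $(x,w)\in\mathcal X\times\Omega$ to the Taylor coefficients of $z\mapsto g(x,w+z)$ up to degree $R$. Almost surely, this field avoids $Z$. Using (T3) and letting $R\to\infty$, we obtain almost surely

$$c_w(g(x,\cdot))\ge1/s\quad\text{for all }(x,w)\in\mathcal X\times\Omega.$$

For $\eta=\epsilon^{s'}$, (F1) and Lemma A.7 give $\sup_xV(x,3\eta)=o(\epsilon)$. So (6) holds, and Lemma A.2 completes the proof. ∎
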